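# Reconstruction of a directed acyclic graph with bounded modular interventions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when interventions with unknown targets determine a directed acyclic graph (DAG). Variables may be of any type and their conditional distributions of any form, provided that densities are positive and there are no hidden confounders. The interventions are subject to a range constraint: the conditional distributions of the nodes vary separately, and the resulting joint distributions have bounded Kullback–Leibler divergence from one another. We prove that the unlabeled set of these joint distributions determines the DAG if and only if no unmediated edge is inert. An inert edge is one whose two margins and dependence factor all vary separately, so that no change passes through it. Neither faithfulness, generic parameters, sparse targets nor instruments are required, and boundedness cannot be omitted. The proof shows that any two statistical cuts of a bounded family commute. We also give a finite-sample result for finite or interval-valued variables, under bounded in-degree, independent changes, bounded Lipschitz log-densities and a lower bound on edge strength. In that setting, a polynomial-time algorithm recovers a DAG on $p$ nodes from $O(\log p)$ observations.

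**MSC2020 subject classifications:** Primary 62H22; secondary 62D20.

**Keywords and phrases:** Causal discovery, identifiability, statistical cut, unknown intervention targets, variation independence.

## 1. Introduction

A directed acyclic graph (DAG) model writes a joint distribution as a product of mechanisms, each giving the distribution of one variable conditional on its parents. Any ordering of the variables yields such a product, so a single distribution does not reveal the causal one. Interventions supply further distributions, but their targets are often unknown. This article studies what they reveal in that case.

Peng, Shen and Pan [17] raised this question for a linear Gaussian model with additive interventions. They obtained identifiability from a variance constraint with two parts. The doses reaching different nodes are uncorrelated, and their sizes make the total error variance the same at every node. Their proof absorbs the doses into the errors and applies the equal variance theorem of [19], so it does not use the observed intervention. This leaves open whether separate variation of the doses carries causal information in its own right. Later work in the same model relies on an instrument for every node [4, 14].

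That causal mechanisms can be changed separately is an old principle, known as autonomy or modularity [1]. Taken alone, it does not determine a direction. In the bivariate normal family, the marginal and conditional distributions vary separately in both orders [2, 9]. Under Dirichlet and normal–Wishart distributions they are even stochastically independent in both orders [10, 11]. General identification results therefore make further assumptions. Methods based on independent changes assume a form of faithfulness [12, 13, 20], as does the method based on sparse changes [18]. The Bayesian analysis of [7] distinguishes two directions when the prior does not factorize both ways. Recent nonparametric results use hard interventions with a weakened faithfulness condition [15], or a fixed invertible structural map with faithfulness and sufficiently variable noise [16].

We show that an ambiguity which affects the transmission of a change requires unbounded interventions. We replace the variance constraint by a *range constraint*: the mechanisms vary separately and by a bounded amount. Theorem 1 then gives a necessary and sufficient condition for identifiability, for arbitrary mechanisms with positive densities and no hidden confounders. It also describes all remaining DAGs when the condition fails. The theorem has no exceptional set of parameters and needs no distribution on the interventions. It does not use any knowledge of which interventions share a mechanism. To our knowledge, no earlier result derives causal direction from modularity at this level of generality. Compared with [16], it needs many more intervention settings but much less of the mechanisms.

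Theorem 3 is a finite-sample counterpart. Under independent changes, bounded in-degree, regularity and a minimum edge strength, $O(\log p)$ observations suffice for exact reconstruction in polynomial time. Hubs and cancellation among paths are allowed.

Section 2 introduces the range constraint and states the identifiability theorem. Section 3 gives the algorithm, and Section 4 bounds its error. Section 5 contains examples, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Method

Let $V=\{1,\ldots,p\}$. For $j\in V$, let $Y_j$ take values in a standard Borel space with a $\sigma$-finite measure $\lambda_j$. A *law* is a probability density of $\boldsymbol Y=(Y_1,\ldots,Y_p)^\top$ that is positive almost everywhere with respect to $\bigotimes_j\lambda_j$. Identities between densities hold almost everywhere.

For $S\subseteq V$, let $P_S$ be the marginal density of $\boldsymbol Y_S$ under $P$, with $P_\emptyset=1$. In a DAG, $\mathrm{pa}_j$ and $\mathrm{an}_j$ denote the parents and proper ancestors of $j$. A set is *ancestral* if it contains the parents of all its members. Following [14], an edge $j\to k$ is *unmediated* if it is the only directed path from $j$ to $k$.

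### 2.1. Intervention models and range constraint

The model and constraint of [17] are

$$
\boldsymbol Y=\boldsymbol A\boldsymbol Y+\boldsymbol B\boldsymbol X+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\boldsymbol 0,\boldsymbol D), \tag{1}
$$

$$
\boldsymbol B\boldsymbol B^\top+\boldsymbol D=\theta\boldsymbol I, \tag{2}
$$

where $\boldsymbol D=\mathrm{Diag}(\sigma_1^2,\ldots,\sigma_p^2)$, the matrix $\boldsymbol B$ is unknown, and $\boldsymbol X\sim N(\boldsymbol 0,\boldsymbol I)$ is independent of $\boldsymbol\epsilon$. Under (2), the doses $(\boldsymbol B\boldsymbol X)_j$ are independent and bounded in mean square. We formulate an analogue that concerns their range and involves no structural equations.

Let $\mathcal P$ be the set of laws of $\boldsymbol Y$ obtained as the intervention $\boldsymbol X$ runs through its possible values. Call a DAG *modular* for $\mathcal P$ if there are sets $\mathcal M_j$ of conditional densities such that

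$$
\mathcal P=\Big\{\prod_{j=1}^p m_j(y_j\mid \boldsymbol y_{\mathrm{pa}_j}):\ m_1\in\mathcal M_1,\ldots,m_p\in\mathcal M_p\Big\}, \tag{3}
$$

and no edge is superfluous. The latter means that for each edge $i\to j$, some $m_j\in\mathcal M_j$ depends on $y_i$. The sets $\mathcal M_j$ may be finite, continuous or infinite-dimensional.

The *range constraint* requires that the true DAG be modular and that

$$
\rho:=\sup_{P,Q\in\mathcal P}\mathrm{KL}(P\,\|\,Q)<\infty. \tag{4}
$$

The value of $\rho$ need not be known or small. By the chain rule, (4) holds if, for each $j$, the divergences between members of $\mathcal M_j$ are bounded uniformly in the parent values.

For an edge $j\to k$, put $U=(\mathrm{pa}_j\cup\mathrm{pa}_k)\setminus\{j\}$ and write

$$
m_jm_k=m_j\,\nu\,\kappa,\qquad \nu(y_k\mid\boldsymbol y_U)=\int m_jm_k\,d\lambda_j,\qquad \kappa=m_k/\nu. \tag{5}
$$

If the edge is unmediated, $m_j$ and $\nu$ are the two margins of $(Y_j,Y_k)$ given $\boldsymbol Y_U$, and $\kappa$ describes their dependence.

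- The edge *transmits* if $\nu$ changes with $m_j\in\mathcal M_j$ for at least one fixed $m_k\in\mathcal M_k$.
- The edge is *inert* if the triple $(m_j,\nu,\kappa)$ ranges over a Cartesian product of three sets as $(m_j,m_k)$ ranges over $\mathcal M_j\times\mathcal M_k$.

An inert edge does not transmit, since $m_j$ can be replaced while both $\nu$ and $m_k=\nu\kappa$ stay fixed.

**Theorem 1** (Identifiability)**.** *Let $G$ be modular for a set of laws $\mathcal P$ satisfying* (4).

(i) *Let $T$ be ancestral in any modular DAG, and let $j\notin T$. Changing only the mechanism $m_j$ of $G$ leaves the law of $\boldsymbol Y_T$ unchanged. In particular, if such a change can affect the law of $Y_k$, $k\ne j$, then $j$ is an ancestor of $k$ in every modular DAG.*

(ii) *$G$ is the only modular DAG if and only if none of its unmediated edges is inert. In particular, $\mathcal P$ determines $G$ if every unmediated edge transmits.*

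(iii) *Topological orders of any two modular DAGs are connected by exchanges of consecutive nodes, passing only through orders of modular DAGs. At each exchange, the two nodes are nonadjacent or joined by an inert edge in the current DAG.*

Part (i) needs no nondegeneracy condition: a modular DAG never wrongly rules out an effect of one of the available changes. The condition in (ii) involves only the two mechanisms at the ends of an edge, so cancellation among paths plays no role. Once $G$ is identified, so are its mechanisms under each value of $\boldsymbol X$, and hence the intervention targets.

### 2.2. Cuts of a bounded family

For laws $P,Q$ and $S\subseteq V$, define

$$
Q\circ_S P=Q_S\,P/P_S .
$$

This law takes the distribution of $\boldsymbol Y_S$ from $Q$ and the conditional distribution of the other variables from $P$. In the terminology of [2], $S$ is a *cut* if $Q\circ_SP\in\mathcal P$ for all $P,Q\in\mathcal P$.

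**Lemma 1.** *Every ancestral set of a modular DAG is a cut. Conversely, an ordering of $V$ whose initial segments are all cuts is a topological order of exactly one modular DAG.*

Theorem 1 rests on the following result, which makes no reference to a graph.

**Theorem 2** (Bounded cuts commute)**.** *Let $S$ and $T$ be cuts of a set of laws $\mathcal P$ satisfying* (4)*. For all $P,Q\in\mathcal P$,*

$$
(Q\circ_TP)_S=Q_{S\cap T}\,P_S/P_{S\cap T}. \tag{6}
$$

*Consequently $(Q\circ_TP)\circ_SP=(Q\circ_SP)\circ_TP=Q\circ_{S\cap T}P$, and $S\cap T$ is a cut.*

To see the role of boundedness, take $Y_1=z_1+\epsilon_1$ and $Y_2=aY_1+z_2+\epsilon_2$, with $a\ne0$ and independent standard normal errors. In the reverse factorization the doses are

$$
z_2'=az_1+z_2,\qquad z_1'=z_1-cz_2',\qquad c=a/(1+a^2).
$$

Suppose that both directions are modular and that $z_2$ and $z_2+t$ are both available. Combining $z_1'$ from $(z_1,z_2)$ with $z_2'$ from $(z_1,z_2+t)$ gives a law whose first dose is $z_1+ct$. The step can be repeated indefinitely, so the range of $z_1$ is unbounded unless $t=0$.

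For linear maps, this is the phenomenon behind Cunningham's theorem that $L$-projections commute [6]. A related incompatibility of dynamically consistent beliefs with several information structures appears in [8]. The maps $\circ_S$ are nonlinear, and in general there is no translation to iterate. Our proof instead finds a log-likelihood ratio whose expectation increases at each step by exactly a symmetrized divergence.

Stochastically independent changes are covered as a special case.

**Lemma 2.** *Let $P$ be a random element of $L^1$ taking values in a set of laws satisfying* (4)*. Let $\mathcal P$ be the support of its distribution. Then $\mathcal P$ is a set of laws satisfying* (4)*, and $S$ is a cut whenever $P_S$ and $P/P_S$ are independent.*

Thus a prior on a bounded family of bivariate laws can make the mechanisms independent in both directions only if no change is transmitted. This holds for parametric and nonparametric families alike.

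## 3. Computation

### 3.1. Peeling when the family is known

Assume the range constraint. Let $S$ be a nonempty cut, and let $j$ be its last member in a topological order of $G$. Then $S\setminus\{j\}$ is the intersection of $S$ with an initial segment, so it is a cut by Theorem 2.

We may therefore start from $V$ and repeatedly remove any node whose removal leaves a cut. The search never has to backtrack. By Lemma 1, it finds the order of a modular DAG after at most $p(p+1)/2$ cut queries.

### 3.2. Algorithm for sampled interventions

With data, we replace cut queries by statistics of small sets of variables. Suppose that each $Y_j$ takes values in $\mathcal Y$. This is either $[0,1]$ or a finite subset of it, with the uniform probability measure $\lambda$. We observe $n$ samples under each of $N$ intervention settings. The constants $d$, $L$ and $\beta$ below are those of the assumptions in Section 4.

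Partition $\mathcal Y$ into cells, which are intervals of length $\eta$ or, in the finite case, single points. Put $h=3d+1$. For a law $P$ and $|H|\le h$, let $f_H$ be the array of averages of $P_H$ over products of cells. For $j\notin H$ and $|H|<h$, define

$$
f_{j\mid H}(a\mid u)=\frac{f_{H\cup\{j\}}(a,u)}{f_H(u)},\qquad
\ell_{j\mid H}(a,a',u)=\log\frac{f_{H\cup\{j\}}(a,u)}{f_{H\cup\{j\}}(a',u)},
$$

where $a,a'$ are cells for $Y_j$ and $u$ is a cell for $\boldsymbol Y_H$. These arrays vary randomly across settings.

For bounded random arrays $\xi$ and $\zeta$, let $\Delta_r(\xi,\zeta)$ be the supremum of the absolute joint cumulants of at most $r$ entries. Repetitions are allowed, and at least one entry must come from each array. Define

$$
s_S(j)=\min_{\substack{C\subseteq S\setminus\{j\}\\ |C|\le d}}\ \max_{\substack{k\in S\setminus\{j\},\ U\subseteq S\setminus\{j,k\}\\ |U|<2d}}
\Delta_r\big(\ell_{j\mid C\cup U\cup\{k\}},\ \ell_{k\mid U}\big). \tag{7}
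$$

Given an order in which $j$ precedes $k$, also define

$$
e(j,k)=\min_{|C|\le d}\ \max_{|U|<d}\ \mathbb E\max_{a,a',b,u}
\big|f_{k\mid C\cup U\cup\{j\}}(b\mid a,u)-f_{k\mid C\cup U\cup\{j\}}(b\mid a',u)\big|. \tag{8}
$$

Here $C$ and $U$ consist of predecessors of $k$ other than $j$, and $a,a'$ are cells for $Y_j$. This search over conditioning sets resembles the neighborhood search of [3].

Estimate $f_H$ by the histogram in each setting, truncated to $[e^{-Lh},e^{Lh}]$. Replacing expectations by averages over settings then gives $\hat s_S(j)$ and $\hat e(j,k)$.

**Algorithm 1: Peeling by separate variation**

*Step 1.* Compute the truncated histograms and set $S=V$.

*Step 2.* While $|S|\ge2$, remove from $S$ a node minimizing $\hat s_S(j)$.

*Step 3.* Put the remaining node first, followed by the others in reverse order of removal.

*Step 4.* Output the graph $\hat G$ with an edge $j\to k$ whenever $j$ precedes $k$ and $\hat e(j,k)>\beta/2$.

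For fixed $\mathcal Y,d,r,\eta$, there are $O(p^{3d+1})$ statistics to compute. The total cost is $O(Nnp^{3d+1}+p^{3d+2})$ operations.

## 4. Theory

This section bounds the probability that Algorithm 1 misses the true graph $G$.

**Assumption A** (Independent changes)**.** Each node has at most $d$ parents, where $d\ge1$. The $N$ settings are independent copies of a random law $P=\prod_jm_j$ whose mechanisms are mutually independent. Given the settings, all observations are independent.

**Assumption B** (Regularity)**.** Almost surely, each $\log m_j$ is bounded in absolute value by $L$ and is $L$-Lipschitz in the maximum norm.

**Assumption C** (Edge strength)**.** For some $\beta>0$ and every edge $j\to k$, with $m_j'$ an independent copy of $m_j$,

$$
\mathbb E\,\Big\|\int(m_j-m_j')\,m_k\,d\lambda(y_j)\Big\|_\infty\ge\beta. \tag{9}
$$

The distributions of the mechanisms are otherwise arbitrary and unknown, and every node may change in every setting. Out-degrees are unrestricted. Assumption C plays the role of a lower bound on an edge coefficient times the spread of a dose; see Example 2.

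The error bound in [17] assumes a degree of reconstructability, which separates the true model from its competitors. Here we derive the required separation. For an edge $j\to k$, with $\nu$ as in (5), let

$$
\xi=\log\frac{(m_jm_k)(y_j,y_k,\boldsymbol y_U)}{(m_jm_k)(y_j',y_k,\boldsymbol y_U)},\qquad
\zeta=\log\frac{\nu(y_k\mid\boldsymbol y_U)}{\nu(y_k'\mid\boldsymbol y_U)}. \tag{10}
$$

These random arrays, indexed by points, are the log-odds of the two mechanisms that result from reversing the edge.

**Lemma 3.** *There are $r\ge2$ and $\gamma>0$, depending only on $(\mathcal Y,d,L,\beta)$, such that Assumptions A–C imply $\Delta_r(\xi,\zeta)\ge\gamma$ for every edge.*

**Theorem 3** (Error bound)**.** *There are $r,\eta,n_0$ and $C_0$, depending only on $(\mathcal Y,d,L,\beta)$, with the following property. Under Assumptions A–C, for every $p\ge2$ and $\delta\in(0,1)$,*

$$
n\ge n_0,\quad N\ge C_0\log(p/\delta)\qquad\Longrightarrow\qquad \Pr(\hat G\ne G)\le\delta .
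$$

*Conversely, suppose that these constants $(\mathcal Y,d,L,\beta)$ admit a two-node model with an edge. Then any method with error probability at most $1/2$ over all $p$-node models satisfying Assumptions A–C requires*

$$
Nn\ge\frac{\tfrac12\log(p-1)-\log2}{4L}.
$$

The number of observations per setting need not grow with $p$, and the total sample size has the optimal order in $p$. Lemma 3 is proved by compactness, so the constants in the upper bound are not explicit.

## 5. Examples

**Example 1** (Linear model with arbitrary error variances)**.** In (1), let $\boldsymbol B\boldsymbol X$ range over a bounded product set $Z_1\times\cdots\times Z_p$, and drop (2). No coordinate of $\boldsymbol X$ need be an instrument. Condition (4) holds with

$$
\rho=\sum_j\frac{\operatorname{diam}(Z_j)^2}{2\sigma_j^2}.
$$

Consider an edge $j\to k$. If $|Z_j|\ge2$, it transmits, because changing $z_j$ by $t$ moves the mean of $\nu$ by $A_{kj}t$. If $|Z_j|=1$ and $|Z_k|\ge2$, each of $\nu$ and $\kappa$ determines $z_k$, so the edge is not inert. If both sets are singletons, it is inert.

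Hence $G$ is the only modular DAG exactly when the dose varies at one or both ends of every unmediated edge. For independent nondegenerate doses, identifiability within the linear model also follows by applying [21] to $\mathbb E(\boldsymbol Y\mid\boldsymbol X)$.

**Example 2** (An arbitrary network)**.** Let each $Y_j$ be real and bounded. Take any positive mechanisms $q_j$ on a DAG with no superfluous edge, and let the intervention tilt them:

$$
m_j^{z}(y_j\mid\boldsymbol y_{\mathrm{pa}_j})\propto q_j(y_j\mid\boldsymbol y_{\mathrm{pa}_j})\,e^{zy_j},\qquad z\in Z_j .
$$

Suppose that the doses range over a product of bounded infinite sets $Z_j$. Log-likelihood ratios are bounded, so (4) holds.

Every edge transmits. Otherwise, fix $m_k$ and a sequence of distinct points of $Z_j$. For almost every $(y_k,\boldsymbol y_U)$, the entire function

$$
z\longmapsto\int(m_k-\nu)\,q_j\,e^{zy_j}\,d\lambda_j
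$$

vanishes along that sequence, where $\nu$ is the common value in (5). It therefore vanishes identically. Uniqueness of the Laplace transform gives $m_k=\nu$, so $q_k$ does not depend on $y_j$, a contradiction.

Thus *every* such network is identified, whether or not it is faithful. For a logistic network with weights $A_{kj}$, tilting adds the dose to the linear predictor. If all linear predictors lie in $[-K,K]$, the left side of (9) is at least

$$
\Big(\frac{e^K}{(1+e^K)^2}\Big)^2|A_{kj}|\;\mathbb E|z_j-z_j'|.
$$

**Example 3** (An inert edge)**.** Let $Y_1=(Y_{11},Y_{12})$ and $Y_2=(Y_{21},Y_{22})$. Give $(Y_{11},Y_{21})$ a fixed dependent law. Let $Y_{12}$ and $Y_{22}$ be independent of that pair and of each other, with separately varying laws. Both nodes are intervened on, yet the edge is inert and both directions are modular.

**Example 4** (Boundedness is needed)**.** In (1), take $\boldsymbol X\sim N(\boldsymbol 0,\boldsymbol I)$, $\boldsymbol B\boldsymbol B^\top=b^2\boldsymbol I$ with $b\ne0$, and $\boldsymbol D=\sigma^2\boldsymbol I$. Regression in any other order gives parameters $(\boldsymbol A',\boldsymbol B',\boldsymbol D')$ with $\boldsymbol D'$ diagonal. For $\boldsymbol M=(\boldsymbol I-\boldsymbol A')(\boldsymbol I-\boldsymbol A)^{-1}$,

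$$
\boldsymbol B'=\boldsymbol M\boldsymbol B,\qquad \boldsymbol D'=\sigma^2\boldsymbol M\boldsymbol M^\top,\qquad \boldsymbol B'\boldsymbol B'^\top=(b^2/\sigma^2)\boldsymbol D' .
$$

So in every order the doses are independent with range $\mathbb R^p$, although every edge transmits. This model satisfies (2), and it is the equality of variances that identifies it. Neither Theorem 1 nor the identifiability theorem of [17] contains the other.

## 6. Discussion

Under the range constraint, separate variation of the mechanisms determines a DAG up to exchanges across inert edges. The Dirichlet and Gaussian examples, in which both directions look equally modular, depend on changes of unlimited size. A bound on the changes, however large, takes the place of restrictions on variances, functional forms and targets.

The results assume positive densities, no hidden confounders and a product range of mechanisms. Uncorrelated doses alone do not give such a range. Theorem 3 also needs replicates and independent changes, its constants may be large, and the running time is exponential in $d$. We have not studied the algorithm numerically. It remains open whether, for independent changes, (4) can be replaced by finiteness of all exponential moments of the divergence between two random settings.

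## Appendix A: Technical details

### A.1. Proofs for Section 2

We repeatedly use a consequence of Fubini's theorem. If a function agrees almost everywhere with a function of $\boldsymbol y_S$ and with a function of $\boldsymbol y_T$, then it agrees almost everywhere with a function of $\boldsymbol y_{S\cap T}$.

*Proof of Lemma 1.* If $S$ is ancestral, then $P_S=\prod_{j\in S}m_j$. Thus $Q\circ_SP$ takes the mechanisms in $S$ from $Q$ and the others from $P$, and it belongs to $\mathcal P$.

Conversely, label the nodes so that each $S_t=\{1,\ldots,t\}$ is a cut. Given $P^1,\ldots,P^p\in\mathcal P$, set $R^1=P^1$ and $R^{t+1}=R^t\circ_{S_t}P^{t+1}$. Then

$$
R^p=\prod_{t=1}^pP^t_{S_t}/P^t_{S_{t-1}}\in\mathcal P .
$$

This proves (3) with $\mathcal M_t=\{P_{S_t}/P_{S_{t-1}}:P\in\mathcal P\}$. Any modular DAG with this order has these same mechanisms. By the Fubini observation, there is a unique smallest subset of $S_{t-1}$ on which they depend, apart from $y_t$. That subset is the parent set of $t$. □

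*Proof of Theorem 2.* We first record two consequences of (4). For $R,R',R''\in\mathcal P$ and $H\subseteq V$,

$$
\log(R'_H/R''_H)=\log(R_H/R''_H)-\log(R_H/R'_H).
$$

Each logarithm on the right has an $R$-integrable negative part, and its expectation under $R$ lies in $[0,\rho]$ by data processing. Hence

$$
\log(R'_H/R''_H)\in L^1(R),\qquad \big|\mathbb E_R\log(R'_H/R''_H)\big|\le\rho. \tag{11}
$$

Data processing applied to the indicator of an event $F$ with $R(F)>0$ also gives

$$
P(F)\log\{1/R(F)\}\le\rho+\log2,\qquad P,R\in\mathcal P. \tag{12}
$$

Now fix $P,Q\in\mathcal P$ and put

$$
P'=Q\circ_TP,\qquad g=\log(P'/P)=\log(Q_T/P_T),\qquad \phi=\log(P'_S/P_S).
$$

Then $g$ is a function of $\boldsymbol y_T$ and $\phi$ is a function of $\boldsymbol y_S$. For any $R\in\mathcal P$, the three laws

$$
R^1=R\circ_SP',\qquad R^2=R\circ_SP,\qquad R^3=R^1\circ_TR^2
$$

belong to $\mathcal P$. Since $\log(R^2/R^1)=\phi-g$, we have

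$$
\log(R^3/R^1)=\phi-\psi,\qquad \psi:=g+\log(R^2_T/R^1_T).
$$

The function $\psi$ depends only on $\boldsymbol y_T$. By (11), both $\phi$ and $\psi$ are integrable under every member of $\mathcal P$. As $R^3_T=R^1_T$, the expectations of $\psi$ under $R^3$ and $R^1$ agree. As $R^1_S=R_S$, the expectations of $\phi$ under $R^1$ and $R$ agree. Therefore

$$
\mathrm{KL}(R^3\|R^1)+\mathrm{KL}(R^1\|R^3)
=(\mathbb E_{R^3}-\mathbb E_{R^1})(\phi-\psi)
=\mathbb E_{R^3}\phi-\mathbb E_R\phi. \tag{13}
$$

By (11), $\sup_{R\in\mathcal P}\mathbb E_R\phi$ is finite. Let $R$ run through a sequence approaching this supremum, and note that $\phi$ does not depend on $R$. The right side of (13) is nonnegative and tends to zero. Pinsker's inequality then gives $\|R^3-R^1\|_1\to0$. For every $\varepsilon>0$, it follows that

$$
R^1\big\{|e^{\phi-\psi}-1|>\varepsilon\big\}\le\|R^3-R^1\|_1/\varepsilon\to0 .
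$$

By (12), the probabilities of these events under the fixed law $P$ also tend to zero. Thus $\psi\to\phi$ in $P$-probability, and almost everywhere along a subsequence.

Hence $\phi$ is a function of $\boldsymbol y_T$. It is also a function of $\boldsymbol y_S$, so it is a function of $\boldsymbol y_{S\cap T}$. Integrating $P'_S=e^\phi P_S$ over $\boldsymbol y_{S\setminus T}$ yields

$$
e^\phi=P'_{S\cap T}/P_{S\cap T}=Q_{S\cap T}/P_{S\cap T},
$$

which is (6). Multiplying (6) by $P/P_S$ gives $(Q\circ_TP)\circ_SP=Q\circ_{S\cap T}P$, so $S\cap T$ is a cut. The other identity follows by symmetry. □

**Lemma 4.** *Under the assumptions of Theorem 1, let $j\to k$ be an edge of $G$. Let $H$ be an ancestral set containing $U$ but neither $j$ nor $k$. The edge is inert if and only if $H\cup\{k\}$ is a cut.*

*Proof.* Put $S=H\cup\{j\}$ and $T=H\cup\{k\}$. The sets $S$ and $S\cup T$ are ancestral. With superscripts indicating the law,

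$$
P_S=P_Hm_j^P,\qquad P_T=P_H\nu^P,\qquad P_{S\cup T}=P_Hm_j^P\nu^P\kappa^P .
$$

If the edge is inert, then $\nu^Q\kappa^P\in\mathcal M_k$ for all $P,Q\in\mathcal P$. Hence

$$
Q\circ_TP=Q_H\,m_j^P\,(\nu^Q\kappa^P)\prod_{i\notin S\cup T}m_i^P\in\mathcal P .
$$

Conversely, let $T$ be a cut. By (3), any two attainable triples are attained by laws $P,Q\in\mathcal P$ with $P_H=Q_H$. The law $Q\circ_TP=P\nu^Q/\nu^P$ has $T$-margin $Q_T$. By (6), its $S$-margin is $P_S$. Its triple is therefore $(m_j^P,\nu^Q,\kappa^P)$. In the same way, $Q\circ_SP$ has triple $(m_j^Q,\nu^P,\kappa^P)$. The first two coordinates can thus be replaced freely, so the attainable triples form a product set. □

*Proof of Theorem 1.* (i) Let $P,Q\in\mathcal P$ differ only in $m_j$, and let $S=\mathrm{an}_j\cup\{j\}$ in $G$. Then $Q=Q\circ_SP$. Both $S$ and $T$ are cuts by Lemma 1. Formula (6), with the two sets interchanged, gives

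$$
Q_T=Q_{S\cap T}P_T/P_{S\cap T}.
$$

Since $S\cap T\subseteq\mathrm{an}_j$, we have $Q_{S\cap T}=P_{S\cap T}$, and so $Q_T=P_T$. For the last assertion, take $T$ to consist of $k$ and its ancestors in the other DAG.

(iii) Let $\pi$ and $\pi'$ be the two orders, and let $j$ be last in $\pi'$. Then $V\setminus\{j\}$ is a cut. By Theorem 2, $S\setminus\{j\}$ is a cut for every initial segment $S$ of $\pi$.

Move $j$ to the end of $\pi$, one position at a time. Every initial segment of an intermediate order has the form $S$ or $S\setminus\{j\}$. By Lemma 1, each intermediate order therefore belongs to a unique modular DAG. Repeat with the preceding nodes of $\pi'$ until the orders agree.

Consider one exchange, of consecutive nodes $j,k$ preceded by a set $H$. If the current DAG contains $j\to k$, that edge is unmediated, and $H$ is an ancestral set containing $U$. The set $H\cup\{k\}$ is an initial segment of the next order, so it is a cut. The edge is inert by Lemma 4.

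(ii) Suppose that no unmediated edge of $G$ is inert. Starting from a topological order of $G$, every exchange in (iii) involves nonadjacent nodes and yields another topological order of $G$. Any modular DAG thus shares an order with $G$, and it equals $G$ by Lemma 1.

Conversely, let $j\to k$ be unmediated and inert. Then $H=\mathrm{an}_k\setminus\{j\}$ is ancestral and contains $U$, so $H\cup\{k\}$ is a cut by Lemma 4. List $H$ in topological order, then $k$, then $j$, and then the remaining nodes in topological order. Every initial segment other than $H\cup\{k\}$ is ancestral in $G$. Lemma 1 gives a modular DAG in which $k$ precedes $j$, and this DAG differs from $G$. □

*Proof of Lemma 2.* The space $L^1$ is separable, so $P\in\mathcal P$ almost surely. Divergence is jointly lower semicontinuous in $L^1$. Hence (4) extends to the closure of the given set, which contains $\mathcal P$. All members of the closure are then mutually absolutely continuous, so they are laws.

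The map $(Q,P)\mapsto Q\circ_SP$ is $L^1$-continuous on laws. Indeed, any convergent sequence of arguments has a subsequence along which all factors converge almost everywhere, and Scheffé's lemma applies.

If $Q$ is an independent copy of $P$, the independence assumption shows that $Q\circ_SP$ has the distribution of $P$. A continuous map sends the support of a distribution into the support of its image. It therefore sends $\mathcal P\times\mathcal P$ into $\mathcal P$. □

### A.2. Proofs for Section 4

*Proof of Lemma 3.* Since $|U|\le2d-1$, we may add unused coordinates and regard $m_j,m_k$ as functions of $(\boldsymbol y_U,y_j,y_k)\in\mathcal Y^{2d+1}$. The conditional densities satisfying Assumption B form compact sets in the uniform norm, by the Arzelà–Ascoli theorem.

Suppose that the lemma fails. For every integer $t\ge2$, there is then a product distribution of $(m_j,m_k)$ that satisfies (9) and has $\Delta_t(\xi,\zeta)<1/t$. A subsequence converges weakly to a product distribution. The integrand in (9) and all entries of $\xi,\zeta$ are bounded continuous functions of the mechanisms. The limit therefore satisfies (9), and all its mixed cumulants of $\xi$ and $\zeta$ vanish.

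By the moment–cumulant formula, all mixed moments factorize. Since the entries are bounded, $\xi$ and $\zeta$ are independent.

Under this limit, regard $P=m_jm_k$ as a random law on $\mathcal Y^{2d+1}$, with $P_U=1$. Any two such laws have divergence at most $4L$. Put $S=U\cup\{j\}$ and $T=U\cup\{k\}$. Then $P_S=m_j$ is independent of $P/P_S=m_k$. Also, $P_T=\nu$ is determined by $\zeta$ and $P/P_T$ is determined by $\xi$, so these are independent too.

By Lemma 2, $S$ and $T$ are cuts of the support. Let $Q$ be an independent copy of $P$. Theorem 2 gives $(Q\circ_SP)_T=P_T$ almost surely, that is,

$$
\int m_j'm_k\,d\lambda(y_j)=\int m_jm_k\,d\lambda(y_j).
$$

By continuity this holds at every point, contradicting (9). □

*Proof of Theorem 3.* Take $r$ and $\gamma$ from Lemma 3. For any $H\subseteq V$, the product $\prod_{i\notin H}m_i$ integrates to one over $\boldsymbol y_{V\setminus H}$. Therefore

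$$
e^{-L|H|}\le P_H\le e^{L|H|}. \tag{14}
$$

In particular, the log-odds in (7) are bounded by $2Lh$. Cumulants are polynomials in moments. So there is a constant $\Lambda=\Lambda(r,L,h)$ such that, for variables bounded by $2Lh$, changing each variable by at most $\varepsilon$ changes a cumulant of order at most $r$ by at most $\Lambda\varepsilon$. Choose $\eta$, with $1/\eta$ an integer, so that

$$
4L\Lambda\eta\le\gamma/4,\qquad 2e^L(e^{L\eta}-1)\le\beta/4. \tag{15}
$$

If $H\supseteq\mathrm{pa}_j$ contains neither $j$ nor a descendant of $j$, then $P_{H\cup\{j\}}=m_jP_H$. Assumption B gives

$$
\big|\log f_{j\mid H}-\log m_j\big|\le L\eta, \tag{16}
$$

where $m_j$ may be evaluated at any point of the corresponding cell.

*Step 1: nodes without children.* Let $S$ be ancestral, and suppose that $j\in S$ has no child in $S$. Take $C=\mathrm{pa}_j$ in (7). For every admissible $k$ and $U$, (16) shows that the first array is within $2L\eta$ of an array determined by $m_j$. The second array is determined by the mechanisms in the ancestral set $S\setminus\{j\}$, which are independent of $m_j$. Hence $s_S(j)\le\gamma/4$.

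*Step 2: nodes with children.* Let $S$ be ancestral, and suppose that $j$ has a child in $S$. Let $k$ be its first such child in a topological order. The edge $j\to k$ is unmediated, because a longer path would begin with an earlier child in $S$. Take $U=(\mathrm{pa}_j\cup\mathrm{pa}_k)\setminus\{j\}$, which is admissible in (7).

For any admissible $C$, put $H=C\cup U\cup\{k\}$. All arguments of $m_j$ and $m_k$ lie in $H\cup\{j\}$, so

$$
P_{H\cup\{j\}}=m_jm_kF,\qquad
F=\int\prod_{i\ne j,k}m_i\;d\lambda(\boldsymbol y_{V\setminus(H\cup\{j\})}).
$$

The random function $F$ is independent of $(m_j,m_k)$, even if $C$ contains descendants of $j$. As in (14), $|\log F|\le L(h-2)$.

On each product of cells, $\log(m_jm_k)$ varies by at most $2L\eta$. Hence each entry of $\ell_{j\mid H}$ is within $4L\eta$ of $\xi+\omega$. Here $\xi$ is evaluated at any points of the relevant cells, and $\omega$ is a log-ratio of cell averages of $F$.

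Since the edge is unmediated, $P_{U\cup\{k\}}=P_U\nu$. The function $\log\nu$ is $2L$-Lipschitz. Thus each entry of $\ell_{k\mid U}$ is within $4L\eta$ of $\zeta$, again at any points of the relevant cells.

The arrays $(\xi,\zeta)$ and $(\omega,0)$ are independent, so their joint cumulants add. Every mixed cumulant of $(\omega,0)$ is zero. The mixed cumulants of $(\xi+\omega,\zeta)$ therefore equal those of $(\xi,\zeta)$. Lemma 3 and (15) give

$$
\Delta_r(\ell_{j\mid H},\ell_{k\mid U})\ge3\gamma/4 .
$$

This holds for every $C$, so $s_S(j)\ge3\gamma/4$.

*Step 3: parents.* Fix any topological order in which $j$ precedes $k$. If $j\notin\mathrm{pa}_k$, take $C=\mathrm{pa}_k$ in (8). Then (15) and (16) give $e(j,k)\le\beta/4$.

If $j\in\mathrm{pa}_k$, take $U=\mathrm{pa}_k\setminus\{j\}$ for any $C$. Let $\operatorname{osc}_j(m_k)$ be the largest change in $m_k$ produced by changing only $y_j$. Two averages of $m_k$ over $y_j$ differ by at most this quantity, so (9) gives $\mathbb E\operatorname{osc}_j(m_k)\ge\beta$. By (15) and (16), $e(j,k)\ge3\beta/4$.

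*Step 4: sampling error.* Each statistic inside the optimizations over sets in (7) and (8) is a Lipschitz function of a bounded number of expectations. Each expectation is that of a bounded Lipschitz function of a bounded number of histogram entries in $[e^{-Lh},e^{Lh}]$. All these bounds depend only on $(\mathcal Y,d,L,r,\eta)$, as do the positive constants $c_1,c_2,c_3$ below.

A histogram entry has mean absolute error $O(n^{-1/2})$, and by (14) truncation does not increase the error. Replacing true entries by estimated ones thus changes each expectation by at most $c_1n^{-1/2}$.

The settings are independent, and there are $O(p^{3d+1})$ averages. By Hoeffding's inequality, all of them are within $c_1n^{-1/2}+t$ of their population targets, except with probability at most

$$
c_2\,p^{3d+1}\exp(-c_3Nt^2).
$$

Choose $t$ small and then $n_0$ and $C_0$ large. With probability at least $1-\delta$, every statistic then has error less than $\min(\gamma,\beta)/4$. Minima and maxima preserve this bound, simultaneously for all sets $S$ and all orders.

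On this event, Steps 1 and 2 show that the algorithm always removes a node with no child in the current set. That set stays ancestral, and the resulting order is topological. Step 3 then gives $\hat G=G$.

*Step 5: lower bound.* The claim is trivial for $p=2$, so let $p\ge3$. For $j=2,\ldots,p$, place the two-node model on the edge $j\to1$, and let all other variables be independent and uniform. These $p-1$ models satisfy Assumptions A–C.

Given the same draws of the two mechanisms, the log-likelihood ratio of one observation between any two of these models is at most $4L$. By convexity, the divergence between the distributions of the full data is at most $4LNn$. Fano's inequality bounds the maximum error probability from below by

$$
1-\frac{4LNn+\log2}{\log(p-1)},
$$

which proves the claim. □

## References

[1] Aldrich, J. (1989). Autonomy. *Oxford Economic Papers* **41** 15–34.

[2] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

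[3] Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* **42** 563–578.

[4] Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. *Journal of the American Statistical Association* **119**. arXiv:2309.09420.

[5] Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence* 87–98. (Theorem 1(iii) is an analogue of this characterization.)

[6] Cunningham, F. (1960). $L$-structure in $L$-spaces. *Transactions of the American Mathematical Society* **95** 274–299.

[7] Dhir, A., Power, S. and van der Wilk, M. (2024). Bivariate causal discovery using Bayesian model selection. In *International Conference on Machine Learning*. arXiv:2306.02931.

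[8] Ellis, A. (2018). On dynamic consistency in ambiguous games. *Games and Economic Behavior* **111** 241–249.

[9] Engle, R. F., Hendry, D. F. and Richard, J.-F. (1983). Exogeneity. *Econometrica* **51** 277–304.

[10] Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *The Annals of Statistics* **25** 1344–1369.

[11] Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *The Annals of Statistics* **30** 1412–1440.

[12] Guo, S., Tóth, V., Schölkopf, B. and Huszár, F. (2023). Causal de Finetti: on the identification of invariant causal structure in exchangeable data. In *Advances in Neural Information Processing Systems* **36**. arXiv:2203.15756.

[13] Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C. and Schölkopf, B. (2020). Causal discovery from heterogeneous/nonstationary data. *Journal of Machine Learning Research* **21**(89) 1–53.

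[14] Li, C., Shen, X. and Pan, W. (2023). Inference for a large directed acyclic graph with unspecified interventions. *Journal of Machine Learning Research* **24**. arXiv:2110.03805.

[15] Mazaheri, B., Zhang, J. and Uhler, C. (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.

[16] Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

[17] Peng, S., Shen, X. and Pan, W. (2020). Reconstruction of a directed acyclic graph with intervention. *Electronic Journal of Statistics* **14** 4133–4164.

[18] Perry, R., von Kügelgen, J. and Schölkopf, B. (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. In *Advances in Neural Information Processing Systems* **35**.

[19] Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* **101** 219–228.

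[20] Reizinger, P., Guo, S., Huszár, F., Schölkopf, B. and Brendel, W. (2024). Identifiable exchangeable mechanisms for causal structure and representation learning. arXiv:2406.14302.

[21] Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* **7** 2003–2030.
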